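\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\sg}{\sigma_{\mathrm{gen}}}
\newcommand{\sis}{\sigma_{\mathrm{sis}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\paragraph}[1]{\par\addvspace{6pt}\noindent{\itshape #1}\quad}

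\begin{document}

\title{The Exact Rate and Threshold of Screening Collapse\\ under Recursive Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each generation of a model labels the data for the next, variable screening eventually does no better than random selection. For Gaussian designs and minimum-norm generators, Zhang and Chen bounded the minimax advantage over random selection by a multiple of $\sqrt N\rho^{g/2}$, where $N$ is the screening sample size, $g$ is the generation, and $\rho<1$ is the norm of the expected projection. We show that the optimal rate in $g$ is $\rho^g$, for every covariance matrix. In high dimensions, collapse is governed by $N\rho^{2g}$ rather than $N\rho^g$, so it occurs after half as many generations. With a noisy generator we also obtain a bound that does not depend on $N$. The main tool is a Gaussian approximation of the entire $p$-dimensional labeler, with Wasserstein error $O(p^{-1/2})$ uniformly over generations. It identifies the minimax risk with that of an explicit Gaussian experiment up to $O(\sqrt{N/p})$, and yields an impossibility theorem whose constant is optimal. For isotropic and block-correlated designs we find the sharp threshold at which the minimax risk passes from zero to one.
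\end{abstract}

\noindent\textbf{Keywords: }Asymptotic equivalence; Feature screening; Minimax risk; Model collapse; Stein's method.

\section{Introduction}

A model that is repeatedly retrained on its own outputs gradually loses the distribution from which it started \citep{shumailov,dohmatob}. In high-dimensional regression, part of this loss is incurred before fitting, when a rule such as sure independence screening (SIS) \citep{fanlv} decides which variables to keep. \citet{zhangchen} named the effect \emph{screening collapse} and analyzed it in a Gaussian linear model with minimum-norm generators.

Their main result concerns the minimax probability $\Risk_g$ that a list of $D$ variables, chosen from $N$ observations labeled by generation $g$, misses an active variable. If $q$ is the success probability of a random list, their Theorem~4.2 states that
\begin{equation}\label{eq:old}
1-q-\frac{\sqrt{N\Lambda}\,R}{2\sis}\,\rho^{g/2}\le\Risk_g\le1-q,
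\end{equation}
in the notation of Section~\ref{sec:setup}. Their Theorem~4.1 compares the experiment with a signal-free baseline and has the same error term. These results prove that collapse eventually occurs. They leave open how fast information disappears and at which generation screening stops being possible.

We answer both questions. Our contributions are the following.
\begin{itemize}
\item We replace the rate $\rho^{g/2}$ in \eqref{eq:old} by $\rho^g$, and prove that this rate is optimal for every covariance matrix (Theorem~\ref{thm:rate}).
\item We show that the recursive experiment is within $C\sqrt{N/p}$ of an explicit Gaussian experiment in total variation, uniformly in $g$ (Theorem~\ref{thm:gauss}).
\item We locate the generation at which the signal is forgotten to within a bounded window, and compute the limiting profile inside that window (Theorem~\ref{thm:time}, Corollary~\ref{cor:time} and Proposition~\ref{prop:profile}).
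\item For general covariance and $1\ll N\ll p$, we prove that screening already fails when $N\rho^{2g}$ is below an explicit multiple of $\log(1/q)$, whereas \eqref{eq:old} needs $N\rho^g\to0$ (Theorem~\ref{thm:converse}). For block designs we give the sharp threshold and a procedure that attains it (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Related Work}

\paragraph{Recursive training in linear models.}
\citet{dohmatob} and \citet{garg} compute prediction risks under recursive labels. \citet{wu} derive deterministic risk recursions for repeated minimum-norm fitting on fresh covariates, and our covariance recursion \eqref{eq:Gamma} is a counterpart of theirs. These works describe the error of a given estimator. We follow \citet{zhangchen} in asking what any procedure can learn from the labels, which requires control of their whole distribution.

\paragraph{The distribution of the interpolator.}
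\citet{derezinski} give a ridge-type formula for the expected projection, and \citet{gower} distinguish the decay of the mean from that of the mean square under random projections. Closest to our approximation, \citet[Theorem~2.2]{hanxu} compare one noisy ridgeless fit with a Gaussian sequence model. Their accuracy for Lipschitz functions is of order $(\log p/p)^{1/4}$ in the proportional regime. We obtain $p^{-1/2}$, which is what allows every $N=o(p)$, and we permit zero noise and a vanishing aspect ratio. The proof combines integration by parts in the design, as used by \citet{bellec}, with multivariate Stein's method \citep{meckes}.

\paragraph{Limits of variable selection.}
Thresholds given by a sum of two square-root logarithms are known for selection with clean labels \citep{jijin,butucea}. Our converse arguments adapt the change of measure of \citet{verduhan} and the single-swap comparison of \citet{fletcher}. The additional difficulty here is that the labeler is a dense random vector whose fluctuations depend on the unknown signal.

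\subsection{Paper Organization}
Section~\ref{sec:when} explains the mechanism, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs appear in the Supplementary Material after the references.

\section{When does screening collapse occur?}\label{sec:when}

Consider isotropic covariates and a noiseless generator. After $g$ generations, a unit signal has become a vector of length about $\rho^{g/2}$, and \eqref{eq:old} treats all of this length as evidence. However, the component along the original signal is only about $\rho^g$. The remainder points in a random direction, so to a sample of size $N\ll p$ it looks like extra label noise with variance about $\rho^g$. Both effects become invisible once $\rho^g\ll N^{-1/2}$.

For a concrete case, take $\Sigma=I_p$, generator sample size $p/2$, $N=D=\lfloor\sqrt p\rfloor$, and a fixed number of coefficients equal to $\pm1$. The bound \eqref{eq:old} certifies failure when $g-\log_2N\to\infty$. Theorem~\ref{thm:sharp} places the transition at
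\[
g_*=\frac12\log_2\frac{N}{2(\sis^2+2\sg^2)\log(p/D)}.
\]
For any fixed $\varepsilon>0$ and $g\to\infty$, SIS succeeds with probability tending to one if $g\le g_*-\varepsilon$, while the minimax failure probability tends to one if $g\ge g_*+\varepsilon$.

\section{Theoretical Setup}\label{sec:setup}

We use the model of \citet{zhangchen}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The 1-Wasserstein distance between the laws of two random vectors is $W_1$.

\subsection{Sparse Signal and Recursive Generator}
Let $\Sigma$ be a $p\times p$ covariance matrix with unit diagonal and $\lambda_*I\preceq\Sigma\preceq\Lambda I$, where $\lambda_*>0$. Let $1\le r<p$. The designs $X_g\in\R^{r\times p}$ have iid $N(0,\Sigma)$ rows, the noises are $\eta_g\sim N(0,\sg^2I_r)$ with $\sg\ge0$, and all are independent. Starting from $\theta_0=w$, set
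\[
\theta_{g+1}=X_g^\dagger(X_g\theta_g+\eta_g)=P_g\theta_g+\zeta_g,
\qquad P_g=X_g^\dagger X_g,\quad\zeta_g=X_g^\dagger\eta_g .
\]
Define
\[
M=\E P_0,\qquad\rho=\|M\|,\qquad t=\E\tr(X_0X_0^\top)^{-1},\qquad B=M(I-M),\qquad\bar B=B/\tr B .
\]
For a unit vector $u$ we have $0<|P_0u|<1$ almost surely, so $0\prec M\prec I$. Also $\tr M=r$, and $t\le r/\{\lambda_*(p-r-1)\}$ when $p>r+1$. If $\Sigma=I_p$, then $M=(r/p)I_p$ and $t=r/(p-r-1)$.

\subsection{Screening at Generation $g$}
The screener observes a fresh design $Z\in\R^{N\times p}$ with iid $N(0,\Sigma)$ rows, together with
\[
Y=Z\theta_g+\xi,\qquad\xi\sim N(0,\sis^2I_N),\quad\sis>0 .
\]
Let $\sP_{g,w}$ be the law of $(Z,Y)$, and let $\delta_g(w)=\TV(\sP_{g,w},\sP_{g,0})$. Fix $1\le s\le D\le p$. Let $\mathcal W$ be a class of vectors with $|w|\le R$ whose supports are exactly the $s$-subsets of $[p]$. With the infimum taken over randomized selectors of at most $D$ variables, put
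\[
\Risk_g=\inf_{\mathcal A}\sup_{w\in\mathcal W}\sP_{g,w}\{\supp(w)\nsubseteq\mathcal A\},
\qquad q=\binom Ds\Big/\binom ps .
\]
The high-dimensional results keep the generator away from the interpolation threshold.

\begin{assumption}\label{ass}
For a fixed $c_0>0$ we have $r\le(1-c_0)p$, and $p$ exceeds a constant depending only on $(c_0,\lambda_*,\Lambda)$.
\end{assumption}

No lower bound on $r/p$ is imposed. Constants $c,C>0$ depend only on $c_0,\lambda_*,\Lambda,R,\sg,\sis$. These six quantities are held fixed in all limits.

\section{Sharp Theory of Screening Collapse}\label{sec:theory}

We first let $g$ grow with the dimensions fixed. We then let the dimensions grow as well.

\subsection{Large-Generation Rate}

\begin{theorem}[Exact late-generation rate]\label{thm:rate}
Fix $N,r,p,\Sigma$ with $p>r+1$. There is a constant $C_0$, independent of $g$, such that for all $g\ge0$,
\[
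\sup_{|w|\le R}\delta_g(w)\le C_0\rho^g,
\qquad
1-q-C_0\rho^g\le\Risk_g\le1-q .
\]
Let $u$ be a unit vector with $Mu=\rho u$. If $u^\top w\ne0$, then $\inf_g\rho^{-g}\delta_g(w)>0$. If $D<p$ and, for some $j$,
\begin{equation}\label{eq:sep}
\inf\{u^\top w:w\in\mathcal W,\ w_j\ne0\}>\sup\{u^\top w:w\in\mathcal W,\ w_j=0\},
\end{equation}
then $\inf_g\rho^{-g}(1-q-\Risk_g)>0$.
\end{theorem}

Classes satisfying \eqref{eq:sep} exist for every $\Sigma$. Choose $j$ with $u_j\ne0$ and use entries $\pm R/\sqrt s$, with signs agreeing with $u$ on supports that contain $j$ and opposing $u$ on the others. Hence no rate faster than $\rho^g$ can hold in the generality of \eqref{eq:old}. When $\Sigma=I_p$, the class $\{\beta\mathbf 1_S:|S|=s\}$ with $\beta>0$ satisfies \eqref{eq:sep}.

\subsection{Gaussian Approximation and the Collapse Generation}

The constant $C_0$ depends on the dimensions. To track this dependence, define $\Gamma_0(w)=0$ and
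\begin{equation}\label{eq:Gamma}
\Gamma_{g+1}(w)=M\Gamma_g(w)M+\bigl[w^\top M^gBM^gw+\tr\{B\Gamma_g(w)\}+\sg^2t\bigr]\bar B .
\end{equation}
Let $\vartheta_g\sim N(M^gw,\Gamma_g(w))$. Write $\sQ_{g,w}$ for the law of $(Z,Z\vartheta_g+\xi)$, and $\Risk_g^{\mathrm G}$ for the corresponding minimax risk. Under $\sQ_{g,w}$,
\[
Y\mid Z\sim N\bigl(ZM^gw,\ \sis^2I_N+Z\Gamma_g(w)Z^\top\bigr).
\]

\begin{theorem}[Gaussian equivalence, uniformly over generations]\label{thm:gauss}
Under Assumption~\ref{ass}, for all $g,N$ and $|w|\le R$,
\[
W_1(\theta_g,\vartheta_g)\le\frac C{\sqrt p},\qquad
\TV(\sP_{g,w},\sQ_{g,w})\le C\sqrt{\frac Np},\qquad
|\Risk_g-\Risk_g^{\mathrm G}|\le C\sqrt{\frac Np}.
\]
\end{theorem}

The order $p^{-1/2}$ cannot be improved. Take $\Sigma=I_p$, $\sg=0$, $r=p/2$ and $|w|=1$. Then $|\theta_1-w/2|=1/2$ exactly, whereas $|\vartheta_1-w/2|$ fluctuates on the scale $p^{-1/2}$.

\begin{theorem}[Dimension-explicit information loss]\label{thm:time}
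Under Assumption~\ref{ass}, let $g\ge1$ and $0<|w|\le R$.
\begin{enumerate}
\item[(a)] $\delta_g(w)\le C\sqrt N(\rho^g+p^{-1/2})$.
\item[(b)] If $\sg>0$, then $\delta_g(w)\le C(N\rho^{2g})^{1/6}$ for $N\le r$, and $\delta_g(w)\le C(r\rho^{2g-2})^{1/6}$ for every $N$.
\item[(c)] $\delta_g(w)\ge1-C(N^{-1}+rp^{-2})/|M^gw|^2$.
\end{enumerate}
The bounds in (a) and (b) also hold for $1-q-\Risk_g$.
\end{theorem}

\begin{corollary}[The collapse generation]\label{cor:time}
Consider a sequence satisfying Assumption~\ref{ass}. Suppose either that $N=o(p)$, or that $\sg>0$ and $r\asymp p$. Then
\[
\sup_{|w|\le R}\delta_g(w)\to
\begin{cases}
0&\text{if }\min(N,p)\rho^{2g}\to0,\\
1&\text{if }\min(N,p)\rho^{2g}\to\infty .
\end{cases}
\]
\end{corollary}

The signal is therefore forgotten at generation $\log\min(N,p)/\{2\log(1/\rho)\}+O(1)$, compared with the value $\log N/\log(1/\rho)$ given by \eqref{eq:old}. By part (b), a larger screening sample cannot postpone collapse indefinitely when the generator is noisy.

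To describe the transition itself, set
\[
H_g(w)=\Gamma_g(w)-\Gamma_g(0),\qquad
\chi_g(w)=\tr\{\Sigma H_g(w)\},\qquad
\nu_g=\sis^2+\tr\{\Sigma\Gamma_g(0)\}.
\]
For $\Sigma=I_p$, these are $\chi_g(w)=(\rho^g-\rho^{2g})|w|^2$ and $\nu_g=\sis^2+\sg^2t(1-\rho^g)/(1-\rho)$.

\begin{proposition}[Profile of the transition]\label{prop:profile}
Under Assumption~\ref{ass}, let $N\to\infty$, $N=o(p)$ and $N\rho^{2g}=O(1)$. Uniformly over $|w|\le R$,
\[
\delta_g(w)=2\Phi\bigl(\tfrac12\sqrt{\mathcal I_g(w)}\bigr)-1+o(1),
\qquad
\mathcal I_g(w)=\underbrace{\frac{N\|M^gw\|_\Sigma^2}{\nu_g}}_{\text{surviving signal}}
+\underbrace{\frac{N\chi_g(w)^2}{2\nu_g^2}}_{\text{excess label variance}},
\]
where $\Phi$ is the standard normal distribution function.
\end{proposition}

\subsection{Minimax Screening Thresholds}

Retaining the support is harder than detecting the signal, so screening can fail while $\delta_g(w)$ is still close to one.

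\begin{theorem}[Impossibility under general covariance]\label{thm:converse}
Under Assumption~\ref{ass}, let $N\to\infty$, $N=o(p)$, $L:=\log(1/q)\to\infty$ and $N\rho^{2g}=O(L)$. If
\[
\limsup\ \frac{N\sup_{w\in\mathcal W}\|M^gw\|_\Sigma^2}{2\nu_gL}<1,
\]
then $\Risk_g\to1$. In particular, it suffices that $N\Lambda R^2\rho^{2g}\le(2-\varepsilon)\nu_g\log(1/q)$ for a fixed $\varepsilon>0$.
\end{theorem}

For a matching procedure, take $\Sigma=I_{p/b}\otimes\Sigma_0$, where $\Sigma_0$ is any fixed positive definite $b\times b$ correlation matrix. Invariance under permutations and sign changes of the blocks gives $M=I_{p/b}\otimes M_0$. Fix a nonempty compact set $\mathcal V\subset\R\setminus\{0\}$. Let $\mathcal W$ consist of all vectors with exactly $s$ nonzero entries, each in $\beta\mathcal V$, where $\beta>0$ and $s\beta^2=O(1)$. Define
\[
\kappa_g=\min\bigl\{\|M_0^gv\|_{\Sigma_0}:v\in(\mathcal V\cup\{0\})^b,\ 1\le|\supp(v)|\le s\bigr\},
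\]
\[
\mu_g=\beta\kappa_g\sqrt{N/\nu_g},\qquad
\mu_*=\sqrt{2\log s}+\sqrt{2\log(p/D)} .
\]
\emph{Block SIS} keeps the $\lfloor D/b\rfloor$ blocks of $\Sigma^{-1/2}Z^\top Y$ with the largest Euclidean norms.

\begin{theorem}[Sharp screening threshold]\label{thm:sharp}
In this setting and under Assumption~\ref{ass}, let $p\to\infty$ with $\log p=o(N)$, $N=o(p)$, $\rho^g\to0$ and $2bs\le D=o(p)$.
\begin{enumerate}
\item[(a)] If $\liminf\mu_g/\mu_*>1$, then block SIS retains $\supp(w)$ with probability tending to one, uniformly over $\mathcal W$. Hence $\Risk_g\to0$.
\item[(b)] If $\limsup\mu_g/\mu_*<1$, then $\Risk_g\to1$.
\end{enumerate}
\end{theorem}

For $\Sigma=I_p$ and $\mathcal V=\{\pm1\}$, the procedure is ordinary SIS and the boundary is
\[
N\beta^2(r/p)^{2g}=\nu_g\bigl(\sqrt{2\log s}+\sqrt{2\log(p/D)}\bigr)^2 .
\]
With $s$ fixed we have $L\sim s\log(p/D)$, so the constant $2$ in Theorem~\ref{thm:converse} is optimal. For correlated blocks, $\kappa_g$ accounts for unequal attenuation and for cancellation between active variables in the same block.

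\begin{remark}[Downstream prediction]
The omitted-support loss $\min_{\supp(v)\subset\mathcal A}\|v-w\|_\Sigma^2$ lies in $[0,\|w\|_\Sigma^2]$. Its expectation thus differs from the zero-start value by at most $\|w\|_\Sigma^2\delta_g(w)$. Theorems~\ref{thm:rate} and~\ref{thm:time} therefore also sharpen Proposition~5.2 of \citet{zhangchen}.
\end{remark}

\section{Discussion and Conclusion}\label{sec:discussion}

Most of what survives repeated projection acts on the screener as noise. Accounting for this squares the late-generation rate and halves the number of generations before collapse. In the isotropic setting of Theorem~\ref{thm:sharp}, SIS attains the minimax boundary, so a more elaborate screener cannot move it.

Some cases remain open. The high-dimensional results exclude $r/p\to1$, and the sharp constants require $N=o(p)$. For general covariance we prove the Gaussian reduction and the converse, but we give a matching procedure only for block designs.

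\appendix
\section*{Supplementary Material}

We drop the generation index when discussing a single step. Choose $w_S\in\mathcal W$ with support $S$ for each $s$-set $S$. A list of size $D$ contains at most $\binom Ds$ such sets. Hence, for any law $\sQ$ that does not depend on $S$,
\begin{equation}\label{eq:count}
\binom ps^{-1}\sum_S\sQ\{S\subset\mathcal A\}\le q. \tag{$*$}
\end{equation}
As in \citet{zhangchen}, taking $\sQ=\sP_{g,0}$ and comparing with a random list gives
\begin{equation}\label{eq:reduce}
0\le1-q-\Risk_g\le\sup_{w\in\mathcal W}\delta_g(w). \tag{$**$}
\end{equation}

\section{Proof of Theorem~\ref{thm:rate}}

\paragraph{Smooth functions.}
Let $Kf(\theta)=\E f(P\theta+\zeta)$. Suppose $f$ has bounded derivatives of orders one to three, and let $|f|_k$ be the supremum of the multilinear operator norm of $\nabla^kf$. Put $\rho_3=\max_{|v|=1}\E|Pv|^3$. Since $0<|Pv|<1$ almost surely and $\E|Pv|^2\le\rho$, we have $\rho_3<\rho$. Differentiation and H\"older's inequality give
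\[
|K^mf|_2\le\rho^m|f|_2,\qquad|K^mf|_3\le\rho_3^m|f|_3 .
\]
Let $d_m=\nabla K^mf(0)$, so that $d_{m+1}=\E[P\nabla K^mf(\zeta)]$. Expand the gradient about zero. The linear term has mean zero because $\E[\zeta\mid X]=0$, and $\E|\zeta|^2=\sg^2t$. Therefore
\[
|d_{m+1}-Md_m|\le\tfrac12\sg^2t\,\rho_3^m|f|_3 .
\]
Iterate this bound and apply Taylor's theorem to $K^gf$. For $|w|\le R$ we obtain
\begin{equation}\label{eq:smooth}
|K^gf(w)-K^gf(0)|\le\rho^g\Bigl\{R|\nabla f(0)|+\frac{R^2}2|f|_2+\frac{R\sg^2t}{2(\rho-\rho_3)}|f|_3\Bigr\}.
\end{equation}

\paragraph{Upper bound.}
For an event $F$, take $f(\theta)=\Pp\{(Z,Z\theta+\xi)\in F\}$. Differentiating the density of $\xi$ gives $|f|_k\le C\,\E\|Z\|^k$ for $k\le3$, uniformly in $F$. Now apply \eqref{eq:smooth} and \eqref{eq:reduce}.

\paragraph{Lower bounds.}
Let $(Z_1,Y_1)$ be the first observation. Put $T=(u^\top\Sigma^{-1}Z_1)Y_1$ and $T_\lambda=\lambda\sin(T/\lambda)$. For a fixed labeler $\theta$ we have $\E_\theta T=u^\top\theta$. The function $f_\lambda(\theta)=\E_\theta(T_\lambda-T)$ has bounded gradient, $|f_\lambda|_2=O(\lambda^{-1})$ and $|f_\lambda|_3=O(\lambda^{-2})$. Dominated convergence gives $\nabla f_\lambda(0)\to0$ as $\lambda\to\infty$. Since $\E\theta_g=M^gw$, \eqref{eq:smooth} yields
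\begin{equation}\label{eq:Tlambda}
\sup_{g\ge0,\ |w|\le R}\bigl|\rho^{-g}(\E_{g,w}T_\lambda-\E_{g,0}T_\lambda)-u^\top w\bigr|\to0
\qquad(\lambda\to\infty).
\end{equation}
If $u^\top w\ne0$, a large fixed $\lambda$ thus gives $2\lambda\delta_g(w)\ge\rho^g|u^\top w|/2$.

Assume \eqref{eq:sep}. Let $4\Delta$ be the gap between its two sides and $m_0$ their midpoint. Fix $\lambda$ so that the supremum in \eqref{eq:Tlambda} is at most $\Delta$. Include variable $j$ with probability
\[
\pi=D/p+\varepsilon(T_\lambda-\E_{g,0}T_\lambda-\rho^gm_0),
\qquad\varepsilon=\frac{\min(D/p,\,1-D/p)}{2\lambda+R},
\]
and complete the list uniformly from the other variables. The probability of retaining $S$ is affine in $\pi$ and equals $q$ at $\pi=D/p$. Its slope is $qp/D>0$ if $j\in S$, and $-\binom{D-1}{s-1}/\binom{p-1}s<0$ otherwise. Moreover, $\E_{g,w}\pi-D/p$ is at least $\varepsilon\Delta\rho^g$ in the first case and at most $-\varepsilon\Delta\rho^g$ in the second. The success probability therefore exceeds $q$ by a fixed multiple of $\rho^g$, uniformly over $\mathcal W$.\qed

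\section{Gaussian Approximation of One Generation}

Write $\alpha=r/p$, $\theta'=P\theta+\zeta$, and $v(\theta)=\E|\theta'-M\theta|^2=\theta^\top B\theta+\sg^2t$.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass}, we have $\alpha\le t\le C\alpha$ and $c\alpha I\preceq M\preceq\min(C\alpha,1-c)I$. For every $\theta$ and unit vector $u$,
\[
W_1\bigl(\theta',N(M\theta,v(\theta)\bar B)\bigr)\le C\sqrt{\frac{|\theta|^2+\sg^2}p},
\qquad
\Var(u^\top\theta')\le C(|\theta|^2+\sg^2)\frac r{p^2}.
\]
The constants depend only on $(c_0,\lambda_*,\Lambda)$.
\end{lemma}

We use two published facts. First, an $r\times p$ standard Gaussian matrix $G$ with $2\le r\le p$ satisfies
\begin{equation}\label{eq:halko}
\Pp\bigl\{\|G^\dagger\|\ge ex\sqrt p/(p-r+1)\bigr\}\le x^{-(p-r+1)},\qquad x\ge1
\end{equation}
\citep[Proposition~A.3]{halko}. For $r=1$ we append a row, which can only increase $\|G^\dagger\|$. Second, a Sobolev function $F$ of a standard Gaussian vector satisfies the Poincar\'e inequality $\E|F-\E F|^k\le C_k\E|\nabla F|^k$ for $k\ge1$ \citep{pisier}.

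\begin{proof}
By homogeneity, assume $|\theta|^2+\sg^2=1$. For a random scalar, vector or matrix $U$, write $U=O_*(x)$ if $(\E\|U\|_F^k)^{1/k}\le C_kx$ for each fixed $k$ and all large $p$. Such bounds multiply, by H\"older's inequality, and only finitely many $k$ are needed. Put $\epsilon=(rp)^{-1/2}$ and
\[
W=XX^\top,\quad a=W^{-1}(X\theta+\eta),\quad d=\theta-\theta',\quad z=\theta'-M\theta,\quad y=\sg^2+d^\top\Sigma d .
\]
Then $\theta'=X^\top a$ and $Xd+\eta=0$.

\paragraph{Step 1: sizes and fluctuations.}
By \eqref{eq:halko}, $\|W^{-1}\|=\|X^\dagger\|^2=O_*(1/p)$. Hence $t\le C\alpha$, while Jensen's inequality gives $t\ge r^2/\E\tr W=\alpha$. Since $X\theta+\eta=O_*(\sqrt r)$,
\[
a=O_*(\sqrt r/p),\qquad\theta',z=O_*(\sqrt\alpha),\qquad d=O_*(1),\qquad X^\dagger a=O_*(\alpha\epsilon).
\]
Differentiating in a direction $(\dot X,\dot\eta)$ gives
\begin{equation}\label{eq:diff}
\dot a=W^{-1}(\dot Xd+\dot\eta-X\dot X^\top a),\qquad
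\dot\theta'=(I-P)\dot X^\top a+X^\dagger(\dot Xd+\dot\eta),
\end{equation}
and $\dot P=X^\dagger\dot X(I-P)+\{X^\dagger\dot X(I-P)\}^\top$. These functions are smooth off the rank-deficient matrices. That set has codimension at least two, so almost every line in a given direction avoids it. Together with the moment bounds, this justifies the Poincar\'e inequality and integration by parts below.

As functions of the underlying standard Gaussians, $a$ and $\theta'$ have differentials of operator norm $O_*(1/p)$ and $O_*(p^{-1/2})$. The gradients of $\tr W^{-1}$ and $\tr(P\Sigma)$ have norms at most $C(\tr W^{-3})^{1/2}$ and $C\|X^\dagger\|_F$. Therefore
\begin{equation}\label{eq:fluct}
\begin{aligned}
|a|^2-\E|a|^2&=O_*(\sqrt r/p^2),&\qquad y-\E y&=O_*(p^{-1/2}),\\
\tr W^{-1}-t&=O_*(\alpha\epsilon),&\tr\{(P-M)\Sigma\}&=O_*(1).
\end{aligned}
\end{equation}
Since $W^{-1}Xu=O_*(\sqrt r/p)$, the gradient of $u^\top\theta'$ is $O_*(\sqrt r/p)$. This proves the variance bound.

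\paragraph{Step 2: two exact identities.}
Let $\psi=\psi(z)$ be a smooth vector field with bounded Jacobian $J$. In
\[
\psi^\top\Sigma^{-1}\theta'=\sum_{i,j}(X\Sigma^{-1})_{ij}\,a_i\psi_j,
\]
integrate each term by parts, which differentiates $a_i\psi_j$ in the direction $\dot X=e_ie_j^\top$. By \eqref{eq:diff},
\begin{equation}\label{eq:ibp1}
\begin{gathered}
\E\psi^\top U_1=\E\tr\bigl[J\{|a|^2(I-P)+X^\dagger ad^\top\}\bigr],\\
U_1=\Sigma^{-1}\theta'-(\tr W^{-1})d+X^\dagger a .
\end{gathered}
\end{equation}
Next use
\[
0=(X\psi)^\top(Xd+\eta)=\sum_{i,j}X_{ij}\,d_j(X\psi)_i+\sum_i\eta_i(X\psi)_i .
\]
Integration by parts now differentiates $d_j(X\psi)_i$ in the direction $\dot X=e_i(\Sigma e_j)^\top$. The derivative falls on $d$, on $X$, or on $\psi$. After summation, the three contributions are
\[
-\tr\{(I-P)\Sigma\}\psi^\top\theta'-\psi^\top P\Sigma d,\qquad
r\psi^\top\Sigma d,\qquad
\theta'^\top J(I-P)\Sigma d+d^\top\Sigma d\,\tr(JP).
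\]
The sum over $\eta_i$ contributes $\sg^2\tr(JP)$. Thus
\begin{equation}\label{eq:ibp2}
\begin{gathered}
\E\psi^\top U_2=\E\tr\bigl[J\{yP+(I-P)\Sigma d\,\theta'^\top\}\bigr],\\
U_2=\tr\{(I-P)\Sigma\}\theta'-r\Sigma d+P\Sigma d .
\end{gathered}
\end{equation}
Taking $\psi$ constant shows that $\E U_1=\E U_2=0$.

\paragraph{Step 3: the coefficients.}
By \eqref{eq:fluct}, $U_1=(\Sigma^{-1}+tI)\theta'-t\theta+O_*(\alpha\epsilon)$. Take expectations with $\sg=0$ and an arbitrary unit $\theta$. This gives
\[
\|M-A\|\le C\alpha\epsilon,\qquad A=t\Sigma(I+t\Sigma)^{-1}.
\]
Since $\epsilon\le p^{-1/2}$, the stated bounds on $M$ follow. Consequently $\tr B\asymp r$, $v:=v(\theta)\asymp\alpha$, and $\gamma:=v/\tr B\asymp1/p$. Using also $t(I-A)\Sigma=A$ and $\tr M=r$, we get
\[
\|A^{-1}-M^{-1}\|\le C\epsilon/\alpha,\qquad
\|I+t\Sigma-(I-M)^{-1}\|\le C\epsilon,\qquad
\Bigl|\frac tr\tr\{(I-M)\Sigma\}-1\Bigr|\le C\epsilon .
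\]
Subtract the zero means from $U_1$ and $U_2$, and use \eqref{eq:fluct} and $z=O_*(\sqrt\alpha)$. Then
\[
U_1/t=M^{-1}z+O_*(1/r),\qquad tU_2/r=(I-M)^{-1}z+O_*(1/p).
\]
Set $\gamma_1=\E|a|^2/t$ and $\gamma_2=t\,\E y/r$. Identities \eqref{eq:ibp1} and \eqref{eq:ibp2} become
\begin{align}
\E\psi^\top\{M^{-1}z+O_*(1/r)\}&=\E\tr\bigl[J\{\gamma_1(I-P)+O_*(\epsilon)\}\bigr],\label{eq:I}\\
\E\psi^\top\{(I-M)^{-1}z+O_*(1/p)\}&=\E\tr\bigl[J\{\gamma_2P+O_*(1/p)\}\bigr],\label{eq:II}
\end{align}
where the remainders do not depend on $\psi$.

Choose $\psi=Mz$ in \eqref{eq:I} and $\psi=(I-M)z$ in \eqref{eq:II}. Since $\|M\|_F\le C\alpha\sqrt p$ and $\|I-M\|_F\le\sqrt p$,
\[
|v-\gamma_1\tr B|\le C\alpha/\sqrt r,\qquad|v-\gamma_2\tr B|\le C/\sqrt p .
\]
Hence $(\gamma_1-\gamma)(I-P)$ and $(\gamma_2-\gamma)P$ both have Frobenius norm at most $C\epsilon$. Now add \eqref{eq:I} and \eqref{eq:II}. The random projection cancels from the leading term, and $M^{-1}+(I-M)^{-1}=B^{-1}$. We obtain
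\begin{equation}\label{eq:stein}
\bigl|\E[\psi^\top B^{-1}z-\gamma\tr J]\bigr|\le C\bigl(r^{-1}\sup|\psi|+\epsilon\sup\|J\|_F\bigr).
\end{equation}

\paragraph{Step 4: the Stein equation.}
Let $\Gamma=\gamma B=v\bar B$ and $G\sim N(0,I_p)$. Let $h$ be 1-Lipschitz; by mollification we may assume that it is smooth with bounded derivatives. The function
\[
\varphi(x)=\int_0^1\bigl\{\E h(\lambda x+\sqrt{1-\lambda^2}\,\Gamma^{1/2}G)-\E h(\Gamma^{1/2}G)\bigr\}\frac{d\lambda}\lambda
\]
solves $x^\top\nabla\varphi-\tr(\Gamma\nabla^2\varphi)=h(x)-\E h(\Gamma^{1/2}G)$ and satisfies $|\nabla\varphi|\le1$. Integration by parts in $G$ gives
\[
\Gamma^{1/2}\nabla^2\varphi(x)=\int_0^1\frac\lambda{\sqrt{1-\lambda^2}}\,
\E\bigl[G\,\nabla h(\lambda x+\sqrt{1-\lambda^2}\,\Gamma^{1/2}G)^\top\bigr]d\lambda .
\]
By Bessel's inequality, the expectation has Frobenius norm at most one. Hence so does the left side. Take $\psi=B\nabla\varphi$ in \eqref{eq:stein}. Then $|\psi|\le C\alpha$ and $\|J\|_F\le\|B\Gamma^{-1/2}\|\le C\sqrt r$, so
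\[
|\E h(z)-\E h(\Gamma^{1/2}G)|\le C(\alpha/r+\epsilon\sqrt r)\le Cp^{-1/2}.
\]
Kantorovich duality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}

We can realize the Gaussian labelers as $\vartheta_{k+1}=M\vartheta_k+\sqrt{v_k}\,\bar B^{1/2}G_k$, where $v_k=\E v(\vartheta_k)$ and the $G_k$ are independent standard Gaussian vectors. Because $M^2+B=M$,
\[
v_k\le\E|\vartheta_{k+1}|^2\le\rho\,\E|\vartheta_k|^2+\sg^2t,
\qquad
\Gamma_g(w)=\sum_{k<g}v_kM^{2(g-1-k)}\bar B .
\]
The second moments of $\theta_k$ obey the same inequality, so both sequences of second moments are bounded by $C$. By linearity of \eqref{eq:Gamma}, $H_g(w)$ is its solution with $\sg=0$, in which case $v_k\le\rho^{k+1}R^2$. For $w=0$ we have $\sg^2t\le v_k\le\sg^2t/(1-\rho)$. Lemma~\ref{lem:step} gives $(c/p)I\preceq\bar B\preceq(C/p)I$, $\rho\le1-c$ and $t\asymp\rho$. Therefore, for $g\ge1$,
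\begin{equation}\label{eq:cov}
0\preceq H_g(w)\preceq\frac{C\rho^g}pI,\qquad
\frac{c\sg^2\rho}pI\preceq\Gamma_g(0)\preceq\frac CpI .
\end{equation}
All these matrices are functions of $M$.

Running two labelers with the same $(X,\eta)$ shows that one generation contracts $W_1$ by the factor $\sqrt\rho$. The function $\sqrt{v(\cdot)}$ is 1-Lipschitz, so the Poincar\'e inequality gives
\[
\E\bigl(\sqrt{v(\vartheta_k)}-\sqrt{v_k}\bigr)^2\le2\Var\sqrt{v(\vartheta_k)}\le2\|\Gamma_k(w)\|\le C/p .
\]
Apply Lemma~\ref{lem:step} conditionally on $\vartheta_k$, and then replace $v(\vartheta_k)$ by $v_k$, using $\tr\bar B=1$. This yields
\[
W_1(\theta_{k+1},\vartheta_{k+1})\le\sqrt\rho\,W_1(\theta_k,\vartheta_k)+Cp^{-1/2},
\]
and the first claim follows.

For fixed labelers $\theta$ and $\vartheta$, the two screening samples are at total variation distance at most $\E|Z(\theta-\vartheta)|/(2\sis)$. Averaging over a coupling, we find for random labelers that
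\begin{equation}\label{eq:WtoTV}
\TV\bigl((Z,Z\theta+\xi),(Z,Z\vartheta+\xi)\bigr)\le\frac{\sqrt{N\Lambda}}{2\sis}W_1(\theta,\vartheta).
\end{equation}
This gives the second claim. The third follows because the second applies to every selector and every $w$.\qed

\section{Proofs of Theorem~\ref{thm:time} and Corollary~\ref{cor:time}}

For a deterministic symmetric matrix $F$, direct calculation gives
\begin{equation}\label{eq:frob}
\E\|ZFZ^\top-\tr(\Sigma F)I_N\|_F^2=N(N+1)\tr\{(\Sigma F)^2\}\le CN^2p\|F\|^2 .
\end{equation}

\paragraph{Part (a).}
We may assume $N\le p$. Use the formula for Gaussian relative entropy, conditionally on $Z$, and the inequality $x-\log(1+x)\le x^2/2$ for $x\ge0$. With \eqref{eq:cov} and \eqref{eq:frob}, this gives
\[
\mathrm{KL}(\sQ_{g,w}\,\|\,\sQ_{g,0})\le\frac{\E|ZM^gw|^2}{2\sis^2}+\frac{\E\|ZH_g(w)Z^\top\|_F^2}{4\sis^4}\le CN\rho^{2g}.
\]
Now apply Pinsker's inequality and Theorem~\ref{thm:gauss}.

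\paragraph{Part (b).}
Let $N\le r$ and $x=\sqrt N\rho^g$. We may assume $x\le1$. Since $N/p\le\rho$, part (a) gives $\delta_g(w)\le C(x+\sqrt\rho)$. This suffices if $\sqrt\rho\le x^{1/3}$.

Otherwise, let $m\ge1$ be the least integer with $\rho^{(m+1)/2}\le x^{1/3}$. Then $\rho^{m/2}>x^{1/3}\ge\rho^{g/3}$. Hence $k=g-m\ge1$ and $\rho^{(m+1)/2}>x^{2/3}$. By \eqref{eq:cov} and commutativity,
\[
\|\Gamma_k(w)^{1/2}-\Gamma_k(0)^{1/2}\|_F\le\frac{\|H_k(w)\|_F}{\lambda_{\min}(\Gamma_k(0))^{1/2}}\le C\rho^{k-1/2}.
\]
By Theorem~\ref{thm:gauss}, the generation-$k$ labelers started at $w$ and at $0$ are therefore within $C(p^{-1/2}+\rho^{k-1/2})$ in $W_1$. Contract for $m$ more generations and apply \eqref{eq:WtoTV}:
\[
\delta_g(w)\le C\sqrt N\rho^{m/2}(p^{-1/2}+\rho^{k-1/2})
\le C\bigl(\rho^{(m+1)/2}+x\rho^{-(m+1)/2}\bigr)\le Cx^{1/3}.
\]
For arbitrary $N$, note that $\theta_g$ is a function of $(X_{g-1},X_{g-1}\theta_{g-1}+\eta_{g-1})$. This pair is itself a generation-$(g-1)$ screening sample, of size $r$ and noise level $\sg$. Apply the bound just proved, which is trivial at generation zero, and use data processing.

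\paragraph{Part (c).}
Let $u=M^gw/|M^gw|$ and $T=u^\top\Sigma^{-1}Z^\top Y/N$. Its mean is $|M^gw|$ under $\sP_{g,w}$ and zero under $\sP_{g,0}$. In either case, the martingale expansion
\[
\theta_g-M^g\theta_0=\sum_{k<g}M^{g-1-k}(\theta_{k+1}-M\theta_k)
\]
and Lemma~\ref{lem:step} give $\Var(u^\top\theta_g)\le Cr/p^2$. Also $\E\Var(T\mid\theta_g)\le C/N$. Apply Chebyshev's inequality to the event $\{T>|M^gw|/2\}$.

The assertion about $\Risk_g$ follows from \eqref{eq:reduce}. In Corollary~\ref{cor:time}, convergence to zero follows from (a) in the first regime and from (b) in the second. Convergence to one follows from (c), with $w$ a top eigenvector of $M$ of norm $R$.\qed

\section{Proofs of Proposition~\ref{prop:profile} and Theorem~\ref{thm:converse}}

Here $N\to\infty$ and $N=o(p)$, and all stochastic orders are uniform in $w$. Bernstein's inequality for Gaussian quadratic forms, applied on a $1/4$-net of the unit sphere of $\R^N$, gives
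\begin{equation}\label{eq:op}
\|ZFZ^\top-\tr(\Sigma F)I_N\|=O_p(\sqrt{Np}\,\|F\|).
\end{equation}
For $x\ge0$, put $V_x=(\sis^2+x)I_N+Z\Gamma_g(0)Z^\top$. Let $\sQ^{(x)}$ be the law under which $Y\mid Z\sim N(0,V_x)$. By \eqref{eq:cov} and \eqref{eq:op}, $\|V_0-\nu_gI\|=o_p(1)$ and $\nu_g\asymp1$. Define
\[
m=V_x^{-1/2}ZM^gw,\qquad\Xi=V_x^{-1/2}\{ZH_g(w)Z^\top-xI\}V_x^{-1/2}.
\]
Under $\sQ_{g,w}$ we have $V_x^{-1/2}Y=m+(I+\Xi)^{1/2}G$, with $G$ standard Gaussian and independent of $Z$. The log-likelihood ratio $\ell=\log(d\sQ_{g,w}/d\sQ^{(x)})$ therefore equals
\begin{equation}\label{eq:llr}
\tfrac12|m|^2+m^\top(I+\Xi)^{1/2}G+\tfrac12(G^\top\Xi G-\tr\Xi)+\tfrac12\{\tr\Xi-\log\det(I+\Xi)\}.
\end{equation}
When $\|\Xi\|=o_p(1)$, the last term is $(1+o_p(1))\|\Xi\|_F^2/4$.

\paragraph{Proof of Proposition~\ref{prop:profile}.}
Take $x=0$. By \eqref{eq:cov}, \eqref{eq:frob} and \eqref{eq:op},
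\[
\|\Xi\|=o_p(1),\qquad
\|\Xi\|_F^2=\frac{N\chi_g(w)^2}{\nu_g^2}+o_p(1),\qquad
|m|^2=\frac{N\|M^gw\|_\Sigma^2}{\nu_g}+o_p(1),
\]
and $\mathcal I_g(w)$ is bounded. In an eigenbasis of $\Xi$, with eigenvalues $\lambda_j$, the two middle terms of \eqref{eq:llr} have conditional characteristic function
\[
\prod_j(1-i\tau\lambda_j)^{-1/2}
\exp\Bigl\{-\frac{i\tau\lambda_j}2-\frac{\tau^2m_j^2(1+\lambda_j)}{2(1-i\tau\lambda_j)}\Bigr\}
=e^{-\tau^2\mathcal I_g(w)/2}+o_p(1).
\]
Along any subsequence on which $\mathcal I_g(w)\to\mathcal I$, the law of $\ell$ thus converges to $N(\mathcal I/2,\mathcal I)$. It follows that $\TV(\sQ_{g,w},\sQ_{g,0})=\E(1-e^{-\ell})_+\to2\Phi(\sqrt{\mathcal I}/2)-1$. Theorem~\ref{thm:gauss} transfers this limit to $\delta_g(w)$.\qed

\paragraph{Proof of Theorem~\ref{thm:converse}.}
The label variance depends on $w$, so we use several reference laws. By \eqref{eq:cov}, $0\le\chi_g(w)\le C\rho^g$. Let $\mathcal X$ be the set of multiples of $N^{-1/2}$ in this interval, so that $|\mathcal X|=O(\sqrt L)$. For each $w$, choose $x\in\mathcal X$ within $N^{-1/2}$ of $\chi_g(w)$. Then $\|\Xi\|=o_p(1)$, and
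\[
\|\Xi\|_F^2=O_p(1+N^2\rho^{2g}/p)=o_p(L),\qquad
|m|^2\le(1+o_p(1))N\|M^gw\|_\Sigma^2/\nu_g .
\]
By \eqref{eq:llr}, $\ell=|m|^2/2+o_p(L)$. For some fixed $\varepsilon>0$, we therefore have $\ell\le(1-\varepsilon)L$ with probability tending to one. Consequently, for every selector,
\[
\sQ_{g,w_S}\{S\subset\mathcal A\}\le o(1)+e^{(1-\varepsilon)L}\sum_{x\in\mathcal X}\sQ^{(x)}\{S\subset\mathcal A\}.
\]
Averaging over $S$ and using \eqref{eq:count} gives $1-\Risk_g^{\mathrm G}\le o(1)+|\mathcal X|e^{-\varepsilon L}\to0$. Theorem~\ref{thm:gauss} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:sharp}}

By Theorem~\ref{thm:gauss}, we may work under $\sQ_{g,w}$. Note that $\mu_*\to\infty$. A subscript $(i)$ denotes the $i$-th block.

\paragraph{Part (a).}
Assume $\mu_g\ge(1+\varepsilon)\mu_*$ with $0<\varepsilon<1$. Put $\phi=\Sigma^{1/2}\vartheta_g$, $\omega^2=|\phi|^2+\sis^2$ and $e=(\phi,\sis)/\omega\in\R^{p+1}$. By \eqref{eq:cov} and $\rho^g\to0$, we have $\omega^2=\nu_g+o_p(1)$.

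The matrix $\widetilde Z=(Z\Sigma^{-1/2},\xi/\sis)$ is standard Gaussian, and $Y=\omega\widetilde Ze$. Conditioning on $(\vartheta_g,Y)$, we may write
\[
\widetilde Z^\top Y/|Y|=e|Y|/\omega+(I-ee^\top)\widetilde G
\]
with $\widetilde G$ standard Gaussian. Let $G$ be its first $p$ coordinates. Then
\[
T:=\Sigma^{-1/2}Z^\top Y/|Y|=G+a\phi,\qquad
a=\frac{|Y|/\omega-e^\top\widetilde G}\omega=(1+o_p(1))\sqrt{N/\nu_g}.
\]
The vector $G'=\sqrt N\,\Sigma^{1/2}(\vartheta_g-M^gw)$ is centered Gaussian, with covariance of norm $O(N/p)=o(1)$. With probability tending to one, for all blocks simultaneously,
\[
|T_{(i)}-a(\Sigma^{1/2}M^gw)_{(i)}|\le E_i:=|G_{(i)}|+C|G'_{(i)}| .
\]
Since $b$ is fixed, Gaussian tail bounds give $\Pp\{E_i>x\}\le e^{-(1-o(1))x^2/2}$ whenever $x\to\infty$, uniformly in $i$ and $w$.

There are at most $s$ active blocks. By a union bound, with probability tending to one they all have $E_i\le\sqrt{2\log s}+\varepsilon\mu_*/4$. By the definition of $\kappa_g$, they then all satisfy
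\[
|T_{(i)}|>x_0:=(1+\varepsilon/2)\sqrt{2\log(p/D)} .
\]
The expected number of inactive blocks with $E_i>x_0$ is $o(D)$, while $\lfloor D/b\rfloor-s\ge D/(4b)$. Markov's inequality shows that every active block is kept with probability tending to one.

\paragraph{Part (b): reduction.}
Let $v$ attain $\kappa_g$, and put $l=|\supp(v)|$ and $k=\lfloor s/l\rfloor\asymp s$. Place $\beta v$ in each block of a uniformly random $k$-subset $\mathcal J$ of the first $p/b-1$ blocks. Put the remaining $s-kl<b$ nonzero coefficients in the last block, with known positions and values.

The numbers $w^\top M^jBM^jw$ do not depend on $\mathcal J$, so neither does $\Gamma_g(w)$. By \eqref{eq:cov} and \eqref{eq:op}, there is a deterministic $\nu'=(1-o(1))\nu_g$ such that
\[
\sis^2I+Z\Gamma_g(w)Z^\top\succeq\nu'I
\]
on an event that depends only on $Z$ and has probability tending to one. On this event, $Y$ can be simulated from a response with noise covariance $\nu'I$ by adding noise whose law does not depend on $\mathcal J$. After subtracting the last block and rescaling, it therefore suffices to treat observations $Z$ and
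\[
Y'=h\sum_{i\in\mathcal J}x_i+\xi',\qquad
x_i=Z_{(i)}M_0^gv/\kappa_g,\qquad h=\beta\kappa_g/\sqrt{\nu'} .
\]
Here $\xi'$ and the $x_i$ are independent $N(0,I_N)$ vectors, and $0<h\sqrt N\le(1-\varepsilon)\mu_*$ for a fixed $\varepsilon\in(0,1)$. A successful selector yields a list $\mathcal K\supset\mathcal J$ of at most $D$ blocks. The posterior of $\mathcal J$ is
\[
\pi(\mathcal J)\propto\exp\Bigl(-\tfrac12\Bigl|Y'-h\sum_{i\in\mathcal J}x_i\Bigr|^2\Bigr).
\]

\paragraph{Part (b): counting.}
Fix $Q>1$. Call a $k$-set $\mathcal J$ \emph{ambiguous} if, for some $i\in\mathcal J$, at least $(Q+1)D$ indices $j\notin\mathcal J$ satisfy $\pi((\mathcal J\setminus\{i\})\cup\{j\})\ge\pi(\mathcal J)$. Fix the data and the list $\mathcal K$. Every ambiguous $\mathcal J\subset\mathcal K$ has at least $QD$ such swaps with $j\notin\mathcal K$. Each resulting set has exactly one element outside $\mathcal K$, so it arises from at most $D$ sets $\mathcal J\subset\mathcal K$. Hence the ambiguous subsets of $\mathcal K$ have total posterior mass at most $1/Q$, and
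\begin{equation}\label{eq:amb}
\Pp\{\mathcal J\subset\mathcal K\}\le1/Q+\Pp\{\mathcal J\text{ is not ambiguous}\}.
\end{equation}

It remains to show that the true set is ambiguous with probability tending to one. Choose $i\in\mathcal J$ to minimize $U_i=x_i^\top\xi'/|\xi'|$. This is the minimum of $k\asymp s$ independent standard normals, so $U_i=-\sqrt{2\log s}+o_p(\mu_*)$. Put $f=\xi'+hx_i$. The variables $U_j=x_j^\top f/|f|$, $j\notin\mathcal J$, are independent standard normals. The number of them exceeding $(1-\varepsilon/2)\sqrt{2\log(p/D)}$ is binomial with mean
\[
p\,(D/p)^{(1-\varepsilon/2)^2+o(1)}\gg D .
\]
It thus exceeds $(Q+1)D$ with probability tending to one.

Since $\log p=o(N)$, we have $h\to0$, and the norms of $\xi'$, $f$ and all the $x_j$ are simultaneously $(1+o_p(1))\sqrt N$. For every index $j$ just counted, the swap changes the log-posterior by
\begin{align*}
\tfrac12\bigl(|\xi'|^2-|f-hx_j|^2\bigr)
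&=h|f|U_j-h|\xi'|U_i-\tfrac12h^2\bigl(|x_i|^2+|x_j|^2\bigr)\\
&\ge h\sqrt N\bigl\{(1-\varepsilon/2)\mu_*-h\sqrt N-o_p(\mu_*)\bigr\}.
\end{align*}
This is positive with probability tending to one. The last term in \eqref{eq:amb} therefore vanishes, and letting $Q\to\infty$ gives $\Risk_g\to1$.\qed

\end{document}
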